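\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}

\title{A Short Proof of Nearly Minimax Optimal Regret\\ for Linear MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

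\begin{document}
\maketitle

\begin{abstract}
We revisit regret minimization in episodic inhomogeneous linear Markov decision processes (MDPs) with feature dimension $d$, episode length $H$ and $T$ steps. By the main theorem of \citet{hu2022}, a computationally efficient algorithm can achieve regret $\tO(Hd\sqrt T+H^6d^9)$, whose leading term is minimax optimal. Existing proofs of this rate weight each sample by an estimated variance, and they need a second-moment regression and a pessimistic value function to justify the estimate. We give a short proof, through a simpler algorithm, that uses none of these. Each sample is divided by its own elliptical potential, and the exploration radius is computed from values already observed. One regression and one confidence set then give regret $\tO(Hd\sqrt T+H^4d^5)$. The only results used without proof are the inequalities of Ville and Azuma--Hoeffding.
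\end{abstract}

\section{Introduction}
Reinforcement learning (RL) in a large state space is feasible only if experience at one state says something about others. The linear MDP \citep{yang2019,jin2020} is a basic model of such generalization, and its minimax regret is known up to logarithmic factors. \citet{zhou2021} proved a lower bound of $\Omega(Hd\sqrt T)$. The first correct matching upper bounds are due to \citet{he2023} and \citet{agarwal2023}. The corrected version of \citet{hu2022}, which adopts the rare switching of \citet{he2023}, gives $\tO(Hd\sqrt T+H^6d^9)$. Table~\ref{tb:comp} lists these results.

All of these proofs are much longer than the analysis of the suboptimal LSVI-UCB algorithm \citep{jin2020}. The extra length has one main source. The weight of a sample is fixed when the sample is collected, yet it must account for the variance of every value function that will later be regressed on that sample.

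In this paper, we move the variance out of the weights and into the exploration radius, which can be chosen after the data are seen. The resulting algorithm, Normalized LSVI (N-LSVI), has the full guarantee of Theorem~6.1 in \citet{hu2022}, with a smaller additive term. As in the other proofs of the minimax rate, the algorithm is part of the proof: we make no new claim about the pseudocode of LSVI-UCB$^+$. The proof rests on three observations.

\begin{table}[t]
\caption{Worst-case regret of efficient algorithms for linear MDPs. The bound marked $\dagger$ is rescaled from returns in $[0,1]$.}
\label{tb:comp}
\centering\small
\begin{tabular}{lcl}
\toprule
Algorithm & Regressions per stage & Regret\\
\midrule
LSVI-UCB \citep{jin2020} & 1 & $\tO(\sqrt{H^3d^3T})$\\
LSVI-UCB$^+$ \citep{hu2022} & 3 & $\tO(Hd\sqrt T+H^6d^9)$\\
LSVI-UCB++ \citep{he2023} & 3 & $\tO(Hd\sqrt T+H^8d^7)$\\
VOQL$^\dagger$ \citep{agarwal2023} & 4 & $\tO(Hd\sqrt T+H^6d^6)$\\
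VA-LSVI-UCB++ \citep{zhao2026} & 3 & $\tO(Hd\sqrt T+H^4d^5)$\\
N-LSVI (\textbf{this paper}) & 1 & $\tO(Hd\sqrt T+H^4d^5)$\\
\midrule
Lower bound \citep{zhou2021} & & $\Omega(Hd\sqrt T)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item If a sample with elliptical potential $u$ receives weight $1/u$, then the potentials themselves, and not only their squares, sum to $\tO(d)$. Moreover, the regression error is controlled by the \emph{total} second moment of the noise, so individual variances need not be estimated.
\item The regression target can be compared with the value function that was in use when each sample was drawn, in place of the unknown $V^*$. Both resulting error terms have observable bounds. The confidence set therefore holds without any appeal to optimism or pessimism.
\item These observable bounds are at most linear in the total bonus. The regret follows from one linear inequality.
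\end{itemize}

\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$, $\|\bx\|_{\bL}=\sqrt{\bx^\top\bL\bx}$ and $[x]_{[a,b]}=\min\{b,\max\{a,x\}\}$. Logarithms are natural. The symbol $O(\cdot)$ hides absolute constants, and $\tO(\cdot)$ also hides polylogarithmic factors in $d,H,T$ and $1/\delta$.

\section{Related Work}
\paragraph{Linear Bandits}
Weights that decrease with the elliptical potential were used by \citet{he2022} against corruption, and were combined with variance weights by \citet{zhou2022}. Ours are an uncapped version of the former, and can be viewed as an online form of $\ell_1$ Lewis weights \citep{cohen2015}. The work closest to our first observation is \citet{zhao2023}. They equalize potentials within each of several layers, prove a dimension-free Freedman-type bound, and compute the radius from squared residuals. This avoids per-sample variance estimates in linear bandits and linear mixture MDPs, where the regression parameter is fixed. We use a single layer, and our parameter changes with a data-dependent value function. The proof of our self-normalized bound combines the one-step expansion of \citet{dani2008} with the exponential of a smoothed norm, in the spirit of \citet{pinelis1994}.

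\paragraph{Tabular RL}
Monotone value estimates and the split into a dominant term and a correction term go back at least to \citet{azar2017}. An observable correction that compares old and new value estimates appears in the bonus of \citet{menard2021}. Telescoping the squares of the estimated values, as we do in Lemma~\ref{lm:incr}, is a form of the law of total variance used by \citet{zhang2021}.

\paragraph{RL with Linear Function Approximation}
We take optimistic least-squares value iteration and the covering argument from \citet{jin2020}. From \citet{he2023} we take the combination of monotone updates with rare switching \citep{abbasi2011}, which keeps the covering number small. Our switching rule counts accumulated uncertainty, similarly to \citet{zhao2024}. The most recent proof of the minimax rate for linear MDPs that we know is that of \citet{zhao2026}. It removes the preliminary Hoeffding-type confidence sets and reaches the same additive term as ours. It also gives a variance-dependent bound, which we do not pursue. It retains variance weights and three regressions, which it analyzes by a double induction.

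\section{Preliminaries}
An episodic MDP consists of a measurable state space $\mathcal S$, a finite action set $\mathcal A$, a horizon $H$, transition kernels $\PP_h$ and known measurable rewards $r_h:\mathcal S\times\mathcal A\to[0,1]$. For a bounded measurable $V$, put $\PP_hV(s,a)=\EE_{s'\sim\PP_h(\cdot|s,a)}V(s')$. The values of a deterministic policy $\pi=\{\pi_h\}_h$ and the optimal values are given by $V^\pi_{H+1}=V^*_{H+1}=0$ and
\[
V_h^\pi(s)=(r_h+\PP_hV^\pi_{h+1})(s,\pi_h(s)),\qquad
Q_h^*=r_h+\PP_hV^*_{h+1},\qquad V_h^*(s)=\max_aQ_h^*(s,a).
\]
They lie in $[0,H]$, and $V_h^\pi\le V_h^*$.

\begin{definition}[Linear MDP]\label{def:linear}
The MDP is linear if $\PP_h(\cdot\mid s,a)=\langle\bphi(s,a),\bmu_h(\cdot)\rangle$ for a known measurable map $\bphi:\mathcal S\times\mathcal A\to\mathbb R^d$ and unknown $\mathbb R^d$-valued measures $\bmu_h$. Writing $\bmu_hV=\int V\,d\bmu_h$, we require $\|\bphi(s,a)\|_2\le1$ and $\|\bmu_hV\|_2\le\sqrt d\,\|V\|_\infty$.
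\end{definition}

Thus $\PP_hV=\langle\bphi,\bmu_hV\rangle$. Taking $V=1$ shows that $\bphi$ never vanishes. This is the model of \citet{hu2022}, except that the rewards need not be linear.

\paragraph{Learning Protocol}
There are $K$ episodes and $T=KH$ steps. In episode $k$ the learner chooses a policy $\pi^k$ from its past observations, and an adaptive adversary chooses $s_1^k$. Then $a_h^k=\pi_h^k(s_h^k)$ and $s_{h+1}^k\sim\PP_h(\cdot\mid s_h^k,a_h^k)$. Let $\mathcal F_{k,h}$ be generated by the history up to and including $(s_h^k,a_h^k)$. Performance is measured by
\[
\operatorname{Regret}(K)=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big].
\]

\section{Strategic Exploration with Variance Weights}
This section explains where the length of the existing proofs comes from. Nothing in it is used later.

\subsection{Optimistic Learning}
Given an estimate $V_{k,h+1}$, optimistic value iteration regresses the labels $V_{k,h+1}(s_{h+1}^i)$, $i<k$, on the features, and adds a bonus that dominates the regression error. The optimal algorithms in Table~\ref{tb:comp} give sample $i$ a weight $\sigma_{i,h}^{-2}$, and their analyses split the target as
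\begin{equation}\label{eq:old}
V_{k,h+1}=V^*_{h+1}+(V_{k,h+1}-V^*_{h+1}).
\end{equation}
The first part is nonrandom and needs no covering net. The second needs one, but has small variance.

\subsection{Barriers to a Short Proof}
\paragraph{Weights Fixed in Advance}
The number $\sigma_{i,h}^2$ must dominate the conditional variance of $V^*_{h+1}$, which calls for a regression on squared values. A further adjustment of the weights controls the range term in Bernstein's inequality. Each of these contributions must then be summed over all steps.

\paragraph{An Unobservable Reference}
The same number must dominate a large multiple of the variance of $V_{k,h+1}-V_{h+1}^*$ for all later $k$. Since $V^*$ is unknown, this calls for a pessimistic value function with its own confidence set. The confidence sets then depend on optimism and pessimism, which in turn depend on the confidence sets, so all must be proved in a joint induction.

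\section{Optimal Exploration without Variance Weights}
Algorithm~\ref{alg} presents N-LSVI. For a failure probability $\delta\in(0,1)$, its constants are
\begin{equation}\label{eq:const}
\begin{gathered}
\iota=\log(8H/\delta),\qquad D=4d\log(1+K),\qquad L=4d^2HD\log(5dKT),\\
\rho_1=\sqrt{T/\iota}+32HD,\qquad \rho_2=16H^2D,\qquad
\beta_0=\rho_1\iota+\rho_2(\iota+L)+4H\sqrt d .
\end{gathered}
\end{equation}
Here $D$ will bound a sum of potentials, and $L$ the logarithm of a covering number. Note that $D\ge2$ and $\rho_1,\rho_2\ge15H$.

\begin{algorithm}[ht]
\caption{N-LSVI for Linear MDPs}\label{alg}
\begin{algorithmic}[1]
\STATE Set $Q_{0,h}\equiv H$ for all $h$, and $V_{k,H+1}\equiv0$, $v^k_{H+1}=0$ for all $k$.
\FOR{episode $k=1,\dots,K$}
\IF{$k=1$, or $\sum_{i=k_0}^{k-1}u_h^i\ge1$ for some $h\in[H]$}
\STATE $k_0\leftarrow k$ \hfill // $k$ is an \emph{updating episode}
\FOR{$h=H,\dots,1$}
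\STATE $\bL_{k,h}\leftarrow\bI+\sum_{i<k}\bphi_h^i(\bphi_h^i)^\top/u_h^i$
\STATE $\bw_{k,h}\leftarrow\bL_{k,h}^{-1}\sum_{i<k}\bphi_h^i\,V_{k,h+1}(s_{h+1}^i)/u_h^i$
\STATE $q_{k,h}\leftarrow r_h+\langle\bw_{k,h},\bphi\rangle+\beta_{k,h}\|\bphi\|_{\bL_{k,h}^{-1}}$, with $\beta_{k,h}$ from Eq.~\eqref{eq:beta}
\STATE $Q_{k,h}\leftarrow\min\{Q_{k-1,h},\max\{q_{k,h},0\}\}$; \ $V_{k,h}\leftarrow\max_aQ_{k,h}(\cdot,a)$
\ENDFOR
\ELSE
\STATE Copy $\bL_{k,h},\beta_{k,h},Q_{k,h},V_{k,h}$ from episode $k-1$ for all $h$.
\ENDIF
\STATE Receive $s_1^k$ and play $\pi_h^k=\arg\max_aQ_{k,h}(\cdot,a)$, breaking ties in a fixed order.
\STATE Record $\bphi_h^k=\bphi(s_h^k,a_h^k)$, \ $u_h^k=\|\bphi_h^k\|_{\bL_{k,h}^{-1}}$ and $v_h^k=V_{k,h}(s_h^k)$ for all $h\in[H]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Normalized Ridge Regression}
Sample $i$ receives the weight $1/u_h^i$, the inverse of its elliptical potential. By construction $\bL_{k,h}$ is nondecreasing in $k$, while $V_{k,h}$ is nonincreasing in $k$ and takes values in $[0,H]$. The weighted features $\bx_h^i=\bphi_h^i/u_h^i$ therefore satisfy
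\begin{equation}\label{eq:unit}
\|\bx_h^i\|_{\bL_{k,h}^{-1}}\le\|\bx_h^i\|_{\bL_{i,h}^{-1}}=1\qquad\text{for all }i\le k .
\end{equation}

\subsection{Observable Exploration Radius}
In an updating episode, the radius is
\begin{equation}\label{eq:beta}
\beta_{k,h}=\beta_0+\frac{2}{\rho_1}\underbrace{\sum_{i<k}\big(v_{h+1}^i-v_h^i\big)^2}_{W_{k,h}}
+\frac{2H}{\rho_2}\underbrace{\sum_{i<k}\big(V_{i,h+1}-V_{k,h+1}\big)(s_{h+1}^i)}_{C_{k,h}} .
\end{equation}
The sum of squared increments $W_{k,h}$ replaces the second-moment regression. The sum $C_{k,h}\ge0$ records how far the labels have fallen since they were collected, and it replaces the pessimistic value function.

\section{Main Results}
\subsection{Statistical Complexity}
\begin{theorem}[Regret Upper Bound]\label{th:main}
For every linear MDP, every $K\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, N-LSVI satisfies
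\[
\operatorname{Regret}(K)\le24HD\beta_0=24HD\sqrt{T\iota}+O\big(H^3D^2(\iota+L)\big)=\tO\big(Hd\sqrt T+H^4d^5\big).
\]
\end{theorem}
\begin{proof}[Proof Sketch]
Let $R=M+2\sum_{k,h}\beta_{k,h}u_h^k$, where $M=2H\sqrt{2T\iota}$ bounds the martingale errors. The confidence set of Lemma~\ref{lm:cs} gives optimism, and two telescoping sums then give
\[
\operatorname{Regret}(K)\le R,\qquad C_{k,h}\le R,\qquad \sum_h\max_kW_{k,h}\le2H(T+R).
\]
Lemma~\ref{lm:ep} gives $\sum_ku_h^k\le D$, so $R\le M+2D\sum_h\max_k\beta_{k,h}$. Substituting Eq.~\eqref{eq:beta} yields $R\le12HD\beta_0+R/2$. Appendix~\ref{app:regret} contains the complete argument.
\end{proof}

\begin{remark}
Since $H^4d^5\le H^6d^9$, Theorem~\ref{th:main} gives the bound of \citet[Theorem~6.1]{hu2022} for all $d$, $H$ and $K$. Both algorithms take $K$ and $\delta$ as input and play deterministic Markov policies. The leading term dominates once $T\ge H^6d^8$. Up to logarithmic factors, it matches the lower bound of \citet{zhou2021}.
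\end{remark}

\subsection{Space and Computational Complexities}
By Lemma~\ref{lm:ep}, there are $J\le\min\{K,1+HD\}$ updating episodes.

\paragraph{Computational Complexity}
We cache the features, rewards and current $Q$-values of all actions at each visited state, and maintain inverses by rank-one updates. A new state costs $O(d^2|\mathcal A|J)$ operations, and an updating episode costs $O(d^2|\mathcal A|T)$. The total is $O(d^2|\mathcal A|JT)$.

\paragraph{Space Complexity}
This implementation stores $O(d^2HJ+d|\mathcal A|T)$ numbers. Alternatively, the old inverses can be regenerated from the stored features at a cost of $O(d^2K)$ per step. This takes $O(d^2H+d|\mathcal A|T)$ space and $O(d^2|\mathcal A|KT)$ time, which are the bounds reported by \citet{hu2022}.

\section{Mechanism Behind the Short Proof}
The proof has three ingredients: a self-normalized bound, a bound on the potentials, and the confidence set built from them.

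\subsection{Empirical Self-normalized Bound}
\begin{theorem}[Empirical self-normalized bound]\label{th:self}
Fix $\rho,t>0$ and a filtration $\{\mathcal G_i\}$. Let $\bL_1\preceq\dots\preceq\bL_K$ be positive definite matrices, $\bx_i$ vectors and $y_i$ scalars, where $\bL_i$ and $\bx_i$ are $\mathcal G_i$-measurable and $y_i$ is $\mathcal G_{i+1}$-measurable. Suppose $\|\bx_i\|_{\bL_i^{-1}}\le1$ and $|y_i|\le\rho/15$. Then with probability at least $1-e^{1-t}$, for all $k\in[K]$,
\[
\Big\|\sum_{i<k}\bx_i\big(y_i-\EE[y_i\mid\mathcal G_i]\big)\Big\|_{\bL_k^{-1}}\le\rho t+\frac2\rho\sum_{i<k}y_i^2 .
\]
\end{theorem}
The proof is in Appendix~\ref{app:self}. The right side involves neither the dimension nor the unknown conditional means. The left side does not change when a $\mathcal G_i$-measurable quantity is subtracted from $y_i$, so any guess of the mean can be used to center $y_i$. We will use the guess $v_h^i$ for the label $v_{h+1}^i$.

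\subsection{Summation of Elliptical Potentials}
\begin{lemma}[Potentials have a logarithmic sum]\label{lm:ep}
On every run of Algorithm~\ref{alg}, $\sum_{k=1}^Ku_h^k\le D$ for each $h\in[H]$, and there are at most $1+HD$ updating episodes.
\end{lemma}
The proof is in Appendix~\ref{app:ep}. The usual determinant argument controls the weighted sum of squared potentials, and our weights turn each square into a first power.

\subsection{Building the Confidence Set with an Observable Correction Term}
In place of Eq.~\eqref{eq:old}, we split the target differently for each sample $i$:
\[
V_{k,h+1}=\underbrace{V_{i,h+1}}_{\text{dominant term}}+\underbrace{(V_{k,h+1}-V_{i,h+1})}_{\text{correction term}} .
\]
The dominant term is known before $s_{h+1}^i$ is drawn, so it needs no covering net. Theorem~\ref{th:self} bounds its noise through $W_{k,h}$. The correction term needs a net, but it has a fixed sign, so its noise is bounded through $C_{k,h}$. The cost $L$ of the net multiplies only $\rho_2$, which is logarithmic in $K$.

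\begin{lemma}[Confidence set]\label{lm:cs}
Suppose $\beta_0\le T$. With probability at least $1-3\delta/4$, for every updating episode $k$ and every $h\in[H]$,
\[
\|\bw_{k,h}-\bmu_hV_{k,h+1}\|_{\bL_{k,h}}\le\beta_{k,h}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:cs}. The assumption $\beta_0\le T$ loses nothing, because Theorem~\ref{th:main} is trivial without it.

\section{Conclusion}
The minimax rate for linear MDPs can be reached with one value function, one regression and one confidence set. Normalizing the samples reduces the problem to controlling a total second moment at each stage, and the learner can compute a bound on that total from its own trajectories. Monotone updates and rare switching are the only devices retained from the earlier optimal algorithms, and they serve only to control the correction term.

\newpage
\appendix
\section*{Appendices}
Appendices~\ref{app:self}, \ref{app:ep} and~\ref{app:cs} prove Theorem~\ref{th:self}, Lemma~\ref{lm:ep} and Lemma~\ref{lm:cs}. Appendix~\ref{app:regret} deduces Theorem~\ref{th:main}. Appendix~\ref{app:aux} states the two classical inequalities that we cite.

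\section{Empirical Self-Normalized Bound}\label{app:self}
\begin{proof}[Proof of Theorem~\ref{th:self}]
Dividing $y_i$ by $\rho$, we may take $\rho=1$. Write $\EE_k=\EE[\,\cdot\mid\mathcal G_k]$ and
\[
\eta_k=y_k-\EE_ky_k,\qquad \bS_k=\sum_{i<k}\bx_i\eta_i,\qquad
\psi_k=\sqrt{1+\|\bS_k\|^2_{\bL_k^{-1}}},\qquad
\alpha_k=\frac{\bx_k^\top\bL_k^{-1}\bS_k}{\psi_k}.
\]
The coefficient $\alpha_k$ is $\mathcal G_k$-measurable, and $|\alpha_k|\le1$ by the Cauchy--Schwarz inequality. Since $\bL_{k+1}\succeq\bL_k$, expanding the square gives $\psi_{k+1}^2\le\psi_k^2+2\psi_k\alpha_k\eta_k+\eta_k^2$. As $\psi_k\ge1$,
\begin{equation}\label{eq:step}
\psi_{k+1}\le\frac{\psi_{k+1}^2+\psi_k^2}{2\psi_k}\le\psi_k+\alpha_k\eta_k+\tfrac12\eta_k^2 .
\end{equation}
Put $Z_k=\alpha_k\eta_k+\frac12\eta_k^2-2y_k^2$. From $|y_k|\le\frac1{15}$ and $|\eta_k|\le\frac2{15}$ we get $|Z_k|\le\frac{16}{15}|\eta_k|+\frac2{15}|y_k|\le1$. Using $\EE_k\eta_k=0$, $\EE_k\eta_k^2\le\EE_ky_k^2$ and Minkowski's inequality,
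\[
\EE_kZ_k\le-\tfrac32\,\EE_ky_k^2,\qquad
\EE_kZ_k^2\le\big(\tfrac{18}{15}\big)^2\,\EE_ky_k^2\le\tfrac32\,\EE_ky_k^2 .
\]
Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\EE_ke^{Z_k}\le1$. Hence $\exp(\sum_{i<k}Z_i)$ is a supermartingale that starts at $1$. By Lemma~\ref{lm:ville}, with probability at least $1-e^{1-t}$ we have $\sum_{i<k}Z_i\le t-1$ for all $k$. On this event, summing Eq.~\eqref{eq:step} from $\psi_1=1$ gives
\[
\|\bS_k\|_{\bL_k^{-1}}\le\psi_k\le1+\sum_{i<k}(Z_i+2y_i^2)\le t+2\sum_{i<k}y_i^2 .\qedhere
\]
\end{proof}

\section{Elliptical Potentials}\label{app:ep}
\begin{proof}[Proof of Lemma~\ref{lm:ep}]
Fix $h$. Let $\overline\bL=\bI+\sum_{k\le K}\bphi_h^k(\bphi_h^k)^\top/u_h^k$, and let $m\ge1$ be its largest eigenvalue. Since $\bI\preceq\bL_{k,h}\preceq m\bI$, we have $\|\bphi_h^k\|_2/\sqrt m\le u_h^k\le1$. Therefore
\[
m\le1+\sum_k\|\bphi_h^k\|_2^2/u_h^k\le1+K\sqrt m,
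\]
so $\sqrt m\le1+K$ and $\log\det\overline\bL\le2d\log(1+K)=D/2$.

Split $[K]$ into epochs, each consisting of an updating episode and the non-updating episodes that follow it. Consider one epoch, with matrix $\bL$, and let $U$ be the sum of $u_h^k$ over it. This sum is below $1$ before the last episode of the epoch, so $U\le2$. Let $\bL'$ be the matrix of the next epoch, or $\overline\bL$ if there is none. The matrix $\bL^{-1/2}(\bL'-\bL)\bL^{-1/2}$ is positive semidefinite with trace $\sum(u_h^k)^2/u_h^k=U$. Hence
\[
\log\det\bL'-\log\det\bL\ge\log(1+U)\ge U/2 .
\]
Summing over epochs gives $\sum_ku_h^k\le2\log\det\overline\bL\le D$. Every epoch except the last contributes at least $1$ to $\sum_{k,h}u_h^k\le HD$, so there are at most $1+HD$ epochs.
\end{proof}

\section{High Probability Events}\label{app:cs}
\subsection{Covering Net}
\begin{lemma}\label{lm:net}
Suppose $\beta_0\le T$. For each $h\in[H+1]$ there is a nonrandom set $\mathcal N_h$ of at most $e^L$ measurable functions $\mathcal S\to[0,H]$ such that, on every run and for every $k$, some $f\in\mathcal N_h$ satisfies $\|V_{k,h}-f\|_\infty\le1/K$.
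\end{lemma}
\begin{proof}
Take $\mathcal N_{H+1}=\{0\}$. For $h\le H$, Lemma~\ref{lm:ep} shows that $V_{k,h}$ has the form
\[
s\mapsto\max_a\Big[\min_{1\le j\le 1+HD}\big\{r_h(s,a)+\langle\bw_j,\bphi(s,a)\rangle+\|\bA_j\bphi(s,a)\|_2\big\}\Big]_{[0,H]},
\]
where each $(\bw_j,\bA_j)$ equals $(\bw_{i,h},\beta_{i,h}\bL_{i,h}^{-1/2})$ for an updating episode $i\le k$, with repetitions allowed. There are at most $(1+HD)(d+d^2)\le4d^2HD$ scalar parameters. They all lie in $[-2T,2T]$. Indeed, Eq.~\eqref{eq:unit} gives $\|\bw_{i,h}\|_2\le\|\bw_{i,h}\|_{\bL_{i,h}}\le KH=T$, while $\bL_{i,h}\succeq\bI$ and $0\le\beta_{i,h}\le\beta_0+2KH^2(\rho_1^{-1}+\rho_2^{-1})\le2T$.

Round each parameter to the nearest multiple of $1/(dK)$. This moves each $\bw_j$ in Euclidean norm, and each $\bA_j$ in Frobenius norm, by at most $1/(2K)$. The function therefore moves by at most $1/K$. Each rounded parameter takes at most $4dKT+1\le5dKT$ values, so there are at most $e^L$ rounded functions.
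\end{proof}

\subsection{Proof of Lemma~\ref{lm:cs}}
\begin{proof}
Fix $h$. Abbreviate $\bL_i=\bL_{i,h}$, $\bx_i=\bx_h^i$, $V_i=V_{i,h+1}$ and $s_i'=s_{h+1}^i$. For a bounded function $g$, let $\epsilon_i(g)=g(s_i')-\PP_hg(s_h^i,a_h^i)$, which is linear in $g$.

We apply Theorem~\ref{th:self} twice with $\mathcal G_i=\mathcal F_{i,h}$. The objects $\bL_i$, $\bx_i$, $V_i$ and $v_h^i$ are $\mathcal G_i$-measurable, Eq.~\eqref{eq:unit} gives the norm condition, and $|y_i|\le H\le\min\{\rho_1,\rho_2\}/15$ both times. Taking $y_i=V_i(s_i')-v_h^i=v_{h+1}^i-v_h^i$ and $(\rho,t)=(\rho_1,\iota)$ gives
\begin{equation}\label{eq:dom}
\Big\|\sum_{i<k}\bx_i\epsilon_i(V_i)\Big\|_{\bL_k^{-1}}\le\rho_1\iota+\frac2{\rho_1}W_{k,h}.
\end{equation}
For each $f\in\mathcal N_{h+1}$, taking $y_i=(f-V_i)(s_i')$ and $(\rho,t)=(\rho_2,\iota+L)$ gives
\begin{equation}\label{eq:cor}
\Big\|\sum_{i<k}\bx_i\epsilon_i(f-V_i)\Big\|_{\bL_k^{-1}}\le\rho_2(\iota+L)+\frac2{\rho_2}\sum_{i<k}(f-V_i)^2(s_i').
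\end{equation}
By a union bound, Eqs.~\eqref{eq:dom} and~\eqref{eq:cor} hold for all $k$, $h$ and $f$ except with probability at most $2He^{1-\iota}\le3\delta/4$. Assume that they hold.

Let $k$ be an updating episode, and choose $f\in\mathcal N_{h+1}$ within $1/K$ of $V_k$. We have $V_k(s_i')=\langle\bphi_h^i,\bmu_hV_k\rangle+\epsilon_i(V_k)$ and $\sum_{i<k}\bx_i(\bphi_h^i)^\top=\bL_k-\bI$. Hence
\begin{equation}\label{eq:err}
\bL_k(\bw_{k,h}-\bmu_hV_k)=-\bmu_hV_k+\sum_{i<k}\bx_i\big[\epsilon_i(V_i)+\epsilon_i(f-V_i)+\epsilon_i(V_k-f)\big].
\end{equation}
We bound the right side in the norm $\|\cdot\|_{\bL_k^{-1}}$. The term $\bmu_hV_k$ contributes at most $H\sqrt d$. Since $|\epsilon_i(V_k-f)|\le2/K$, these terms contribute at most $2$ in total, by Eq.~\eqref{eq:unit}. Monotonicity gives $(f-V_i)^2\le H|f-V_i|\le H(V_i-V_k+1/K)$, so the last sum in Eq.~\eqref{eq:cor} is at most $H(C_{k,h}+1)$. Altogether,
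\[
\|\bw_{k,h}-\bmu_hV_k\|_{\bL_k}\le H\sqrt d+2+\rho_1\iota+\frac2{\rho_1}W_{k,h}+\rho_2(\iota+L)+\frac{2H}{\rho_2}(C_{k,h}+1)\le\beta_{k,h},
\]
where the last step uses $2+2H/\rho_2\le3H\sqrt d$.
\end{proof}

\section{Regret Upper Bound}\label{app:regret}
Let $\Upsilon$ be the event in Lemma~\ref{lm:cs}. Write $b_h^k=\beta_{k,h}u_h^k\ge0$ and $\Delta_{k,h}=V_{k,h}-V_h^{\pi^k}$, and put
\[
M=2H\sqrt{2T\iota},\qquad R=M+2\sum_{k,h}b_h^k .
\]
Taken in the order of play, the two sequences
\[
\zeta_h^k=\PP_h\Delta_{k,h+1}(s_h^k,a_h^k)-\Delta_{k,h+1}(s_{h+1}^k),\qquad
\xi_h^k=\frac{v_h^k}{H}\big[\PP_hV_{k,h+1}(s_h^k,a_h^k)-v_{h+1}^k\big]
\]
are martingale differences bounded by $2H$. Let $\Xi$ be the event that $\sum_{k,h}\xi_h^k\le M$ and that $\sum_k\sum_{h'\ge h}\zeta_{h'}^k\le M$ for all $h\in[H]$. By Lemma~\ref{lm:azuma}, $\Xi$ fails with probability at most $(H+1)e^{-\iota}\le\delta/4$.

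\subsection{Optimism}
\begin{lemma}\label{lm:opt}
On $\Upsilon$, for all $k\in[K]$ and $h\in[H]$, we have $V_{k,h}\ge V_h^*$ and
\begin{equation}\label{eq:bell}
v_h^k\le r_h(s_h^k,a_h^k)+\PP_hV_{k,h+1}(s_h^k,a_h^k)+2b_h^k .
\end{equation}
\end{lemma}
\begin{proof}
For an updating episode $k$, the event $\Upsilon$ and the Cauchy--Schwarz inequality give
\[
0\le r_h+\PP_hV_{k,h+1}\le q_{k,h}\le r_h+\PP_hV_{k,h+1}+2\beta_{k,h}\|\bphi\|_{\bL_{k,h}^{-1}} .
\]
So $Q_{k,h}$ is at most the right side. This stays true until the next update, since neither side changes. Evaluating at $(s_h^k,a_h^k)$ proves Eq.~\eqref{eq:bell}.

For optimism, use backward induction from $V_{k,H+1}=V^*_{H+1}=0$. If $V_{k,h+1}\ge V_{h+1}^*$ for all $k$, the display gives $q_{k,h}\ge Q_h^*$ for all updating $k$. Each $Q_{k,h}$ is a minimum of such functions and the constant $H\ge Q_h^*$. Thus $Q_{k,h}\ge Q_h^*$ and $V_{k,h}\ge V_h^*$.
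\end{proof}

\subsection{Suboptimality Gap}
\begin{lemma}\label{lm:gap}
On $\Upsilon\cap\Xi$, we have $\operatorname{Regret}(K)\le R$ and $C_{k,h}\le R$ for all $k$ and $h$.
\end{lemma}
\begin{proof}
Subtracting the Bellman equation of $\pi^k$ from Eq.~\eqref{eq:bell} gives
\[
\Delta_{k,h}(s_h^k)\le\Delta_{k,h+1}(s_{h+1}^k)+2b_h^k+\zeta_h^k .
\]
Summing over all episodes and over stages $h,\dots,H$ yields $\sum_k\Delta_{k,h}(s_h^k)\le R$ for every $h\in[H+1]$. By optimism, the case $h=1$ bounds the regret. Optimism also gives $V_{k,h+1}\ge V_{h+1}^*\ge V_{h+1}^{\pi^i}$ for all $i$ and $k$, and in particular $\Delta_{i,h+1}\ge0$. Hence
\[
C_{k,h}\le\sum_{i<k}\Delta_{i,h+1}(s_{h+1}^i)\le\sum_{i\le K}\Delta_{i,h+1}(s_{h+1}^i)\le R.\qedhere
\]
\end{proof}

\subsection{Summation of Squared Increments}
\begin{lemma}\label{lm:incr}
On $\Upsilon\cap\Xi$, we have $\sum_h\max_kW_{k,h}\le\sum_{k,h}(v_{h+1}^k-v_h^k)^2\le2H(T+R)$.
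\end{lemma}
\begin{proof}
The first inequality holds by the definition of $W_{k,h}$. By Eq.~\eqref{eq:bell}, $r_h\le1$ and $0\le v_h^k\le H$,
\begin{align*}
(v_{h+1}^k-v_h^k)^2&=(v_{h+1}^k)^2-(v_h^k)^2+2v_h^k(v_h^k-v_{h+1}^k)\\
&\le(v_{h+1}^k)^2-(v_h^k)^2+2H(1+2b_h^k+\xi_h^k).
\end{align*}
Within episode $k$, the differences of squares telescope to $-(v_1^k)^2\le0$. On $\Xi$, the remaining terms sum to at most $2H(T+R)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\begin{proof}
If $\beta_0>T$, the claim follows from $\operatorname{Regret}(K)\le T$. Otherwise Lemma~\ref{lm:cs} applies, and $\Upsilon\cap\Xi$ has probability at least $1-\delta$. On this event, Lemmas~\ref{lm:ep}, \ref{lm:gap} and~\ref{lm:incr} give
\begin{align*}
R\le M+2D\sum_h\max_k\beta_{k,h}
&\le M+2D\Big[H\beta_0+\frac{4H(T+R)}{\rho_1}+\frac{2H^2R}{\rho_2}\Big]\\
&\le M+2HD\beta_0+8HD\,\frac T{\rho_1}+\frac R4+\frac R4,
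\end{align*}
where the last line uses $\rho_1\ge32HD$ and $\rho_2=16H^2D$. By Eq.~\eqref{eq:const}, $T/\rho_1\le\sqrt{T\iota}\le\beta_0$, and so also $M\le2HD\beta_0$. Hence $R\le12HD\beta_0+R/2$. Since $R$ is finite,
\[
\operatorname{Regret}(K)\le R\le24HD\beta_0 .
\]
Finally, $\beta_0=\sqrt{T\iota}+O(H^2D(\iota+L))$, with $D=\tO(d)$ and $L=\tO(Hd^3)$. The bound is therefore $\tO(Hd\sqrt T+H^4d^5)$.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}
\begin{lemma}[Ville's inequality; \citealp{ville1939}]\label{lm:ville}
If $\{X_k\}_{k\ge1}$ is a nonnegative supermartingale with $X_1=1$, then $\Pr(\sup_kX_k\ge c)\le1/c$ for every $c>0$.
\end{lemma}

\begin{lemma}[Azuma--Hoeffding inequality; \citealp{azuma1967}]\label{lm:azuma}
If $X_1,\dots,X_n$ are martingale differences with $|X_i|\le c$, then $\Pr\big(\sum_iX_i>c\sqrt{2nt}\big)\le e^{-t}$ for every $t>0$.
\end{lemma}

\end{document}
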